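# REGIONS OF STABILITY FOR ILL-POSED CONVEX PROGRAMS: HOW OFTEN DOES THE MARGINAL VALUE FORMULA FAIL?

Claude

*Autonomous unpublished manuscript*

*Summary.* Under suitable uniqueness and differentiability hypotheses, the marginal value formula for bi-convex models holds on the region of stability $Z(\theta^*)$, but it may fail on the larger region $Z_2(\theta^*)$. We ask at how many inputs of one model this can happen. Such inputs always form a meagre set, which is countable if there is one parameter. With two parameters, failure along continuous paths is confined to a null set, although failure along sequences can occur almost everywhere in a square. With three or more parameters there is a $C^\infty$ model in which, at almost every input in a cube, the formula gives the wrong sign along a stable segment. Behind this threshold is a sharp bound: for $p\ge2$ parameters, outside a null set of inputs, failure requires $\dim Z_2(\theta^*)\le p-2$.

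## 1. INTRODUCTION

We study the model

$$(\mathrm P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in P=\{1,\dots,m\}.$$

It is *bi-convex*: each $f^i:\mathbb R^n\times\mathbb R^p\to\mathbb R$ is continuous, convex in $x$, and convex in the *input* $\theta$. We write $F(\theta)$ for the feasible set and $\tilde f(\theta)$ for the optimal value. Slater's condition is not assumed. Following Zlobec [17], put

$$P^=(\theta)=\{k\in P: f^k(\cdot,\theta)=0\text{ on }F(\theta)\},\qquad P^<(\theta)=P\setminus P^=(\theta),$$

$$F^=(\theta)=\{x: f^k(x,\theta)=0,\ k\in P^=(\theta)\}.$$

If $F(\theta)$ is empty, so is $F^=(\theta)$. Three regions of stability at a feasible input $\theta^*$ will be used:

$$Z_1(\theta^*)=\{\theta: F(\theta^*)\subset F(\theta)\subset F^=(\theta^*)\},$$

$$Z_2(\theta^*)=\{\theta: F^=(\theta)=F^=(\theta^*),\ f^k(\cdot,\theta)\le0\text{ on }F(\theta^*)\text{ for }k\in P^<(\theta)\setminus P^<(\theta^*)\},$$

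$$Z(\theta^*)=\{\theta: F^=(\theta)=F^=(\theta^*),\ f^k(\cdot,\theta)\le0\text{ on }F^=(\theta^*)\text{ for }k\in P^<(\theta)\setminus P^<(\theta^*)\}.$$

Clearly $Z(\theta^*)\subset Z_2(\theta^*)$. The reduced Lagrangian at $\theta^*$ is

$$L_*^<(x,u;\theta)=f^0(x,\theta)+\sum_{k\in P^<(\theta^*)}u_kf^k(x,\theta).$$

We denote by (H) the hypotheses of [17, Theorem 2.2]:

- At $\theta^*$ the set of optimal solutions is nonempty and bounded, and $L_*^<(\cdot,\cdot\,;\theta^*)$ has a unique saddle point $(\tilde x,\tilde u)$ over $x\in F^=(\theta^*)$, $u\ge0$.
- The multipliers indexed by $P^<(\theta^*)$ are unique for $\theta\in Z(\theta^*)$ near $\theta^*$, and the difference quotients of the multipliers have limits along paths in $Z(\theta^*)$, in the sense of "Property $Z(\theta^*)$" [17, Definition 2.1].
- The functions in $L_*^<$ are differentiable in $\theta$ on $Z(\theta^*)$ near $\theta^*$, and their derivatives at $\theta^*$ are continuous in $x$ at $\tilde x$.

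That theorem states that (H) implies the *marginal value formula*

$$\lim\frac{\tilde f(\theta)-\tilde f(\theta^*)}{\|\theta-\theta^*\|}=\big(\nabla_\theta L_*^<(\tilde x,\tilde u;\theta^*),\,l\big)\tag{1.1}$$

along every path $\theta\to\theta^*$ in $Z(\theta^*)$ with $(\theta-\theta^*)/\|\theta-\theta^*\|\to l$. A path may be a continuous curve or merely a sequence. The distinction plays no role in the proof of (1.1), but it will matter here.

The formula had first been asserted on $Z_2(\theta^*)$ in [16]. This was withdrawn in [17], because of an example adapted from Semple and Zlobec [15]. That example has exactly one bad input. One might therefore expect the withdrawn statement to be true at almost every input of every model. We show that this depends on the number of parameters.

1.1. **Definition.** *An input $\theta^*$ with $F(\theta^*)\neq\emptyset$ is* exceptional *if each of its neighbourhoods meets $Z_2(\theta^*)\setminus Z(\theta^*)$. The set of exceptional inputs is denoted by $E$.*

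At any other feasible input the two regions agree locally, so (H) gives (1.1) on $Z_2(\theta^*)$.

Later work extended the formula to other regions at a fixed input (see e.g. [9]). General sensitivity theory obtains such formulas from regularity conditions on the constraints (e.g. [2], [14]), recently in combination with definability of the data [3]. There are also theorems on continuity of point-to-set mappings outside a meagre set [8] and, for tame mappings, outside a set of lower dimension [5]. The category and analytic statements in Theorem 2.1(i) below are in that spirit. These results do not determine the measure of the failure set for smooth bi-convex models, and we know of no earlier study of it.

Section 2 bounds the size of $E$. Section 3 provides families of lines of Nikodym type; the three-dimensional family is due to Ambrosio, Kirchheim and Pratelli [1]. In Section 4 we turn these lines into regions of stability. This gives models in which (1.1) fails almost everywhere in a cube. For $p\ge3$ it also gives models that are stable throughout the cube, have an affine optimal value there, and violate (1.1) outside a subset of arbitrarily small measure.

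## 2. THE EXCEPTIONAL INPUTS

"Null" and "almost every" refer to Lebesgue measure. A Lipschitz hypersurface is the graph of a Lipschitz function over a hyperplane; for $p=1$ it is a point.

2.1. **Theorem.** *For every bi-convex model the following statements hold.*

(i) *The set $E$ is meagre. If the constraints are real analytic, then $E$ is null.*

(ii) *The inputs $\theta^*\in E$ for which $Z_2(\theta^*)$ lies in no hyperplane, or $F(\theta^*)$ has interior points, are covered by countably many Lipschitz hypersurfaces. In particular, $E$ is countable if $p=1$.*

(iii) *Let $p\ge2$. For almost every $\theta^*\in E$, the region $Z_2(\theta^*)$ lies in a hyperplane and has empty interior relative to it. Its topological dimension is therefore at most $p-2$.*

Proof. We first divide the feasible inputs into countably many classes, and then prove the three statements within each class.

*The classes.* A convex function that attains its maximum over a convex set at a relative interior point is constant on the set. Hence

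$$x\in\operatorname{ri}F(\theta)\ \Longrightarrow\ P^=(\theta)=\{k: f^k(x,\theta)=0\}.\tag{2.1}$$

By (2.1), a segment from such an $x$ to a point of $F^=(\theta)$ is feasible near $x$. Thus $F(\theta)$ and $F^=(\theta)$ have the same affine hull, which we call $A(\theta)$. The definitions of the regions now give

$$\theta\in Z_2(\theta^*)\ \Longrightarrow\ A(\theta)=A(\theta^*)\ \text{ and }\ f^k(\cdot,\theta)\le0\text{ on }F(\theta^*)\text{ for all }k\in P^=(\theta^*),\tag{2.2}$$

$$\theta\in Z_2(\theta^*)\setminus Z(\theta^*)\ \Longrightarrow\ P^=(\theta^*)\not\subset P^=(\theta).\tag{2.3}$$

Fix $I\subset P$, an integer $d$, a rational point $q\in\mathbb R^n$ and a rational $r>0$. For feasible $\theta$ let $c(\theta)$ be the orthogonal projection of $q$ on $A(\theta)$. Let $\Delta(\theta)$ be the closed ball in $A(\theta)$ with centre $c(\theta)$ and radius $r$. Define the class

$$\Sigma=\{\theta: F(\theta)\ne\emptyset,\ P^=(\theta)=I,\ \dim A(\theta)=d,\ \|c(\theta)-q\|\le r,\ \Delta(\theta)\subset F(\theta)\}.$$

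Every feasible $\theta$ belongs to some class: take $r$ small and $q$ close to a point of $\operatorname{ri}F(\theta)$. It is enough to consider $E\cap\Sigma$ for one class.

*Proof of* (i). Let $\theta^*\in E\cap\Sigma$ and $\theta\in Z_2(\theta^*)\setminus Z(\theta^*)$. We claim that $\theta\notin\overline\Sigma$.

Suppose that $\theta^j\in\Sigma$ and $\theta^j\to\theta$. A subsequence of the balls $\Delta(\theta^j)$ converges to a $d$-dimensional ball contained in $F(\theta)$, on which $f^k(\cdot,\theta)=0$ for all $k\in I$. By (2.2), $\dim F(\theta)=d$, so the centre of this ball is in $\operatorname{ri}F(\theta)$. Then (2.1) gives $I\subset P^=(\theta)$, contrary to (2.3).

Thus $E\cap\Sigma$ lies in the boundary of $\overline\Sigma$, which is nowhere dense.

The definition of $\Sigma$ is unchanged if $F(\theta)$ is replaced by its intersection with the ball $\|x-q\|<3r$. For analytic constraints, $\Sigma$ is therefore locally definable by restricted analytic functions, that is, subanalytic. The boundary of $\overline\Sigma$ is then a nowhere dense subanalytic set, and such sets are null (see [7]).

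*Proof of* (ii). For each $x$ the set

$$C(x)=\{\theta: f^k(x,\theta)\le0,\ k\in I\}$$

is closed and convex. Let $\theta^*\in E\cap\Sigma$ and $x=c(\theta^*)$, so that $x\in\operatorname{ri}F(\theta^*)$. By (2.2),

$$Z_2(\theta^*)\subset C(x),\qquad c(\theta)=x\ \text{ for all }\theta\in Z_2(\theta^*).\tag{2.4}$$

By (2.1), there are neighbourhoods $U$ of $x$ and $N$ of $\theta^*$ such that $f^j<0$ on $U\times N$ for all $j\in P\setminus I$. Choose $\theta'\in N\cap Z_2(\theta^*)\setminus Z(\theta^*)$ and, by (2.3), an index $k\in I\setminus P^=(\theta')$. From (2.2) we get $F(\theta^*)\cap U\subset F(\theta')$. The affine hulls agree, so $x\in\operatorname{ri}F(\theta')$, and hence $f^k(x,\theta')<0$.

The convex function $f^k(x,\cdot)$ is nonpositive on $C(x)$ and not identically zero there. It is therefore negative on $\operatorname{ri}C(x)$. Since $x$ is feasible for every $\theta\in N\cap C(x)$, we have $k\notin P^=(\theta)$ for $\theta\in N\cap\operatorname{ri}C(x)$. Consequently

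$$\Sigma\cap N\cap\operatorname{ri}C(x)=\emptyset,\qquad \theta^*\in C(x)\setminus\operatorname{ri}C(x).\tag{2.5}$$

Suppose that $C(x)$ has interior points, as it does when $Z_2(\theta^*)$ lies in no hyperplane. By (2.5), $\Sigma$ misses a truncated cone $\theta^*+\Gamma$, where

$$\Gamma=\{sh: 0<s<\rho,\ h\in B\}.$$

Here $\rho>0$ is rational, and $B$ is an open ball with rational centre and radius such that $0\notin\overline B$. There are countably many such $\Gamma$. Two inputs with the same $\Gamma$ cannot differ by an element of $\Gamma$. Locally, these inputs therefore lie on a Lipschitz graph over the hyperplane orthogonal to the centre of $B$.

If $F(\theta^*)$ has interior points, then $x=q$. By (2.5), $\theta^*$ lies on the boundary of the fixed convex set $C(q)$, which is also covered by countably many Lipschitz hypersurfaces.

For $p=1$ the first alternative always applies, because the region $Z_2(\theta^*)$ of an exceptional input has more than one point.

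*Proof of* (iii). We shall need that $c$ is a Borel function on the $\sigma$-compact set of feasible inputs. For fixed $y$ and $\rho$, the set $\{\theta:\operatorname{dist}(y,A(\theta))<\rho\}$ is a projection of the $\sigma$-compact set

$$\Big\{(\theta,x_0,\dots,x_n,\mu): x_i\in F(\theta),\ \sum\mu_i=1,\ \Big\|y-\sum\mu_ix_i\Big\|<\rho\Big\}.$$

Hence $\operatorname{dist}(y,A(\theta))$ is Borel in $\theta$, and so is

$$c(\theta)=q-\tfrac12\nabla_y\operatorname{dist}^2(y,A(\theta))\big|_{y=q}.$$

We have seen that the inputs $\theta^*\in E\cap\Sigma$ for which $C(x)$, $x=c(\theta^*)$, has interior points form a null set. For any other input, $C(x)$ lies in a hyperplane $H$. We must show that those inputs for which $Z_2(\theta^*)$ contains a nonempty relatively open part of $H$ also form a null set. For them, $H=\operatorname{aff}C(x)$.

After a permutation of coordinates, write $\theta=(\xi,t)\in\mathbb R^{p-1}\times\mathbb R$ and

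$$H=\{(\xi,t): t=\tau+(\beta,\xi-\xi_0)\},$$

where $\xi_0$ is rational and the part of $H$ over a ball $\|\xi-\xi_0\|\le\rho$ of rational radius lies in $Z_2(\theta^*)$. Fix the permutation, $\xi_0$ and $\rho$, and let $E'$ be the corresponding set of inputs. It suffices to prove that $E'$ is null.

Take two inputs in $E'$, with data $(x,\tau,\beta)$ and $(x',\tau',\beta')$. If $x=x'$, their hyperplanes coincide. If $x\ne x'$, the hyperplanes do not meet over the ball, by (2.4). In both cases

$$\rho\,\|\beta-\beta'\|\le|\tau-\tau'|.\tag{2.6}$$

So $\beta$ is a Lipschitz function of $\tau$. Extend it to a Lipschitz function on $\mathbb R$ and put

$$\Phi(\xi,\tau)=\big(\xi,\ \tau+(\beta(\tau),\xi-\xi_0)\big),\qquad C_\tau=\{\xi:\Phi(\xi,\tau)\in C(c(\xi_0,\tau))\},$$

with $C_\tau=\emptyset$ if the input $(\xi_0,\tau)$ is infeasible.

Each $C_\tau$ is closed and convex, because $\Phi$ is affine in $\xi$. The relation $\xi\in C_\tau$ is Borel. So is the relation $\xi\in\operatorname{int}C_\tau$, which says that for some $j$ all the points $\xi\pm e_i/j$ are in $C_\tau$. The boundary of a convex set is null, so by Fubini's theorem

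$$X=\{(\xi,\tau):\xi\in\partial C_\tau\}$$

is null. For $\theta^*\in E'$, (2.4) gives $x=c(\xi_0,\tau)$, and then (2.5) gives $\theta^*\in\Phi(X)$. Since $\Phi:\mathbb R^p\to\mathbb R^p$ is locally Lipschitz, $\Phi(X)$ is null.

Finally, a subset of $\mathbb R^{p-1}$ with empty interior has dimension at most $p-2$ (see [10, Chapter IV]). ∎

2.2. **Corollary.** *In a bi-convex model, consider the inputs $\theta^*$ at which* (H) *holds and* (1.1) *fails along some path in $Z_2(\theta^*)$. They form a meagre set, which is countable if $p=1$. If $p=2$, those at which* (1.1) *fails along a continuous path in $Z_2(\theta^*)$ form a null set.*

Proof. All these inputs are exceptional. For the last statement use (iii): a subset of a line with empty relative interior contains no nonconstant continuous path. ∎

Comment. The estimate (2.6) is the familiar Lipschitz property of non-crossing segments in the plane. Part (iii) is related to the theorem of Klee and Martin [11] that a compact set of endpoints of disjoint planar segments is null.

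Convexity in $\theta$ cannot be dropped from (ii). Take the constraints $-x\le0$ and $-\varphi(\theta)x\le0$, where $\varphi\ge0$ is smooth and vanishes exactly on a Cantor set of positive measure in $\mathbb R$. Every point of that set is exceptional.

## 3. TWO FAMILIES OF LINES

Write $\theta=(\xi,t)\in\mathbb R^{p-1}\times\mathbb R$ and call $t$ the *height* of $\theta$. A point $\omega=(a,z)$ and a slope $b(\omega)\in\mathbb R^{p-1}$ determine the line

$$L_\omega=\{\omega+s(b(\omega),1):s\in\mathbb R\}.$$

The following result improves an example of Larman [12].

3.1. **Theorem** (Ambrosio, Kirchheim and Pratelli [1]). *There are a Borel set $\Omega$ of full measure in $(-1,1)^3$ and a Borel function $b:\Omega\to\mathbb R^2$ such that, for distinct $\omega,\omega'\in\Omega$, the lines $L_\omega$ and $L_{\omega'}$ have no common point with $|t|<2$.*

In the plane the lines must be allowed to cross, but the crossings can be kept away from the points we need. The next lemma is Nikodym's theorem [13] with an extra condition at rational heights. Its proof uses two known devices: repeated subdivision of pencils of lines, as in Davies [6], and Baire category, as in [4].

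3.2. **Lemma.** *There are disjoint compact sets $\Omega_1,\Omega_2,\dots$, whose union $\Omega$ has full measure in $(-1,1)^2$, and a function $b:\Omega\to\mathbb R$, continuous on each $\Omega_j$, with the following property. For distinct $\omega,\omega'\in\Omega$, the line $L_{\omega'}$ contains neither $\omega$ nor any point of $L_\omega$ of rational height.*

Proof. Exhaust the measure of the square by disjoint compact sets $\Omega_j$ whose points have both coordinates irrational. A *piece* is a nonempty intersection of some $\Omega_j$ with a product of two intervals with rational ends. There are countably many pieces, and each is clopen in its $\Omega_j$.

We look for $b$ in the completely metrizable space $\prod_j\mathcal C(\Omega_j)$, where $\mathcal C$ denotes the continuous functions with the uniform norm. For $\omega=(a,z)$ put

$$\pi_s^b(\omega)=a+(s-z)b(\omega).$$

This is the position of $L_\omega$ at height $s$. For a piece $Y$ and a rational $s$, the map $b\mapsto\pi_s^b$ is a homeomorphism of $\mathcal C(Y)$. Also, the functions with finitely many values are dense in $\mathcal C(Y)$. Hence, for disjoint pieces $Y,Y'$ and rational $s$, the condition

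$$\pi_s^b(Y)\cap\pi_s^b(Y')=\emptyset\tag{3.1}$$

defines an open dense set of functions $b$.

Next let $J$ be a compact interval with rational ends, lying entirely above or entirely below the heights of a piece $Y$. Let $\varepsilon>0$ be rational. The condition

$$\operatorname{area}\{(\pi_s^b(\omega),s):\omega\in Y,\ s\in J\}<\varepsilon\tag{3.2}$$

is open, since the set in question is compact and depends continuously on $b$. We show that it is dense. By symmetry, assume that $J$ lies above $Y$.

Given $W>0$ and $s\in J$, say that $b$ is *focused at $s$* if $Y$ has a finite clopen partition $\{Y_i\}$ such that $\pi_s^b$ is constant on each $Y_i$ and

$$\sum_i\operatorname{osc}_{Y_i}b<W.$$

In this case the lines through the points of $Y$ sweep an area less than $W\eta^2$ between the heights $s$ and $s+\eta$.

The focus can be moved to any $s'>s$ by an arbitrarily small change of $b$, with the same $W$. To see this, fix $\rho>0$. Cover each interval $\operatorname{conv}b(Y_i)$ by finitely many open intervals shorter than $\rho$, keeping the sum of all their lengths below $W$. Refine the partition so that $b$ maps each part into its own one of these intervals. Then all oscillations are below $\rho$, and their sum is still below $W$. On each new part $Y_i$ choose $m_i\in b(Y_i)$ and set

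$$b'(\omega)=m_i+\frac{s-z}{s'-z}\,\big(b(\omega)-m_i\big).$$

The fraction lies in $(0,1)$, so the oscillations do not increase and $|b'-b|<\rho$. Moreover,

$$\pi_{s'}^{b'}=\pi_s^b+(s'-s)m_i$$

is constant on $Y_i$. Thus $b'$ is focused at $s'$.

Now start with any $b$. A small change makes it focused at the lower end of $J$, for some $W$. Divide $J$ into equal intervals of length $\eta$, where $W\eta|J|<\varepsilon$. Move the focus successively to the lower end of each of them. Make every change so small that the strict area bounds on the earlier intervals persist. The final function satisfies (3.2) and is as close to $b$ as we wish.

By Baire's theorem, some $b$ satisfies all the conditions (3.1) and (3.2). By (3.1), the lines of distinct points do not meet at rational heights. By (3.2), the set $\bigcup_\omega(L_\omega\setminus\{\omega\})$ is null. Remove this set from every $\Omega_j$, and exhaust the measure of what remains by disjoint compact subsets. These have the required properties. ∎

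## 4. FAILURE OF THE MARGINAL VALUE FORMULA

4.1. **Definition.** *The formula is* reversed *along a path $\theta\to\theta^*$ if* (H) *holds at $\theta^*$, the path lies in $Z_1(\theta^*)\cap Z_2(\theta^*)$, and, for some $\gamma>0$, the left side of* (1.1) *equals $\gamma$ while the right side equals $-\gamma$.*

The models in the next two theorems have at most 13 variables and 12 constraints. One constraint is a $C^\infty$ convex function of $x$ alone. The objective and all other constraints are bi-linear, that is, affine in each of $x$ and $\theta$.

4.2. **Theorem.** *For every $p\ge2$ there is a $C^\infty$ bi-convex model, with nonempty and uniformly bounded feasible sets, such that the following holds at almost every $\theta^*\in(-1,1)^p$.*

(i) *If $p=2$, the formula is reversed along a sequence on a ray from $\theta^*$.*

(ii) *If $p\ge3$, the formula is reversed along a segment ending at $\theta^*$, and $Z_2(\theta^*)$ contains a convex set of dimension $p-2$.*

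4.3. **Theorem.** *For every $p\ge3$ and $\delta>0$ there is a $C^\infty$ bi-convex model with the following properties on $(-1,1)^p$.*

(i) *The feasible set is a segment whose ends depend continuously on $\theta$. The optimal solution is unique and continuous, and $\tilde f$ is affine.*

(ii) *Outside a set of measure less than $\delta$, every input is the end of a segment along which the formula is reversed.*

Both theorems come from one model. Assume for now that $p\in\{2,3\}$, and write $\bar\theta=(\xi,t,1)^T$. The decision variable is

$$x=(Q,v,w,y),$$

where $Q$ is a symmetric matrix of order $p+1$ and $v,w,y$ are scalars. We abbreviate $\lambda=Q_{11}$.

Let $G$ be a nonempty compact set of such points, all with $Q$ positive semidefinite, and let $K=\operatorname{conv}G$. There is a $C^\infty$ convex function $g\ge0$ whose zero set is $K$. For example, take

$$g(x)=\sum_{i\ge1}2^{-i}\varphi\Big((h_i,x)-\max_{x'\in K}(h_i,x')\Big),$$

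where the $h_i$ are dense in the unit sphere, and $\varphi$ is $C^\infty$, convex, zero on $(-\infty,0]$, positive on $(0,\infty)$ and affine on $[1,\infty)$. The model is

$$\begin{aligned}
\operatorname*{Min}_{(x)}\quad & f^0=y-\lambda+\tfrac12t\lambda\\
\text{s.t.}\quad & f^1=w-ty\le0,\\
& f^2=v-t\lambda-y\le0,\\
& f^3=v-t\lambda\le0,\\
& Q\bar\theta\le0,\quad -Q\bar\theta\le0,\quad g(x)\le0 .
\end{aligned}\tag{4.1}$$

The constraints in the last row always belong to $P^=(\theta)$. They define the set

$$T(\theta)=\{x\in K:Q\bar\theta=0\}=\operatorname{conv}\{x\in G:Q\bar\theta=0\}.\tag{4.2}$$

The second equality holds because the linear function $x\mapsto\bar\theta^TQ\bar\theta$ is nonnegative on $K$, and vanishes there exactly when $Q\bar\theta=0$.

For $\omega=(a,z)$ with slope $b(\omega)$, let $Q_\omega$ be the matrix of the quadratic form

$$(\xi,t,\sigma)\mapsto\|\xi-\sigma a-(t-\sigma z)b(\omega)\|^2 .$$

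It is positive semidefinite, its first diagonal entry is $1$, and

$$Q_\omega\bar\theta=0\iff\theta\in L_\omega .$$

Thus the last row of (4.1) can be used to select the line on which the input lies. On that line, $f^1$ and $f^2$ will reproduce the mechanism of [17, Example 2.3], with the bad input placed at $\omega$.

4.4. **Lemma.** *Let $\omega=(a,z)$ with $|z|<1$. Let $0\le\lambda_0\le\lambda_1$ with $\lambda_1>0$, and put*

$$T=\{(\lambda Q_\omega,\lambda z,yz,y):\lambda_0\le\lambda\le\lambda_1,\ |y|\le\lambda\}.$$

*Suppose that $T(\omega)=T$, and that $T(\theta)=T$ along a path $\theta=\omega+s(b(\omega),1)$, $s\downarrow0$. Then $Z(\omega)=\{\omega\}$, and the formula for* (4.1) *is reversed along this path.*

Proof. With $s=t-z$, we have on $T$

$$f^1=-sy,\qquad f^2=-s\lambda-y,\qquad f^3=-s\lambda .$$

Both at $\omega$ and along the path, therefore,

$$F(\theta)=T\cap\{y\ge0\},\qquad F^=(\theta)=T .$$

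Here $P^<(\omega)=\{2\}$, while $P^<(\theta)=\{1,2,3\}$ along the path. So the path lies in $Z_1(\omega)\cap Z_2(\omega)$.

For $t<2$ the unique optimal solution $\tilde x$ at these inputs has $y=0$ and $\lambda=\lambda_1$. Hence

$$\tilde f(\theta)-\tilde f(\omega)=\tfrac12\lambda_1s .$$

The left side of (1.1) equals $\gamma=\tfrac12\lambda_1l_t$, where $l_t>0$ is the last component of $l$.

At $\omega$ the reduced Lagrangian on $T$ is

$$(1-u_2)y-(1-\tfrac12z)\lambda .$$

It is minimized at $\tilde x$ if and only if $u_2=1$. Thus the saddle point is unique, and

$$L_*^<(\tilde x,\tilde u;\theta)=\lambda_1\big(z-1-\tfrac12t\big).$$

The right side of (1.1) is $-\gamma$.

Finally, let $\theta\in Z(\omega)$. Then $T=F^=(\theta)\subset T(\theta)$, so $\theta\in L_\omega$. Also $f^1=-(t-z)y$ is nonpositive on all of $T$, whether or not $1\in P^=(\theta)$. This forces $t=z$, and so $\theta=\omega$. The conditions of (H) on the multipliers over $Z(\omega)$ now hold trivially, and the data are smooth. ∎

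Proof of Theorem 4.2. For $p=2$ take $\Omega_j$ and $b$ from Lemma 3.2. For $p=3$ apply Lusin's theorem to the function in Theorem 3.1. This gives disjoint compact sets $\Omega_j$, exhausting the measure of the cube, on each of which $b$ is continuous. Only the lines through points of these sets are used. Put

$$G=\{0\}\cup\bigcup_j\big\{\varepsilon_j\,(Q_\omega,z,\kappa z,\kappa):\ \omega=(a,z)\in\Omega_j,\ \kappa=\pm1\big\},$$

where $\varepsilon_j>0$ is so small that the $j$-th set lies within distance $1/j$ of the origin. Then $G$ is compact, and $0\in F(\theta)\subset K$ for every $\theta$.

Let $\omega\in\Omega_j$, and suppose that $\theta$ lies on $L_\omega$ and on no other line of the family. By (4.2), $T(\theta)$ is the set $T$ of Lemma 4.4 with $\lambda_0=0$ and $\lambda_1=\varepsilon_j$. For $p=2$ this applies to $\omega$ and to all points of $L_\omega$ of rational height. For $p=3$ it applies to all points of $L_\omega$ with $|t|<2$. Lemma 4.4 proves the theorem in these two cases.

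For $p>3$ use the three-parameter model and add $p-3$ parameters on which no function depends. All regions of stability are multiplied by $\mathbb R^{p-3}$. The program does not change on $Z(\theta^*)$, so (H) still holds. ∎

Proof of Theorem 4.3. Again it suffices to treat $p=3$. By Theorem 3.1 and Lusin's theorem, there is a compact $\Omega_1\subset\Omega$ on which $b$ is continuous and whose complement in the cube has measure less than $\delta$. Put

$$S=\bigcup_{\omega\in\Omega_1}L_\omega\cap\{|t|\le1\}.$$

This set is compact. Each $\eta\in S$ lies on exactly one of the lines, say on $L_{\omega(\eta)}$. The map $\omega(\cdot)$ has a compact graph, so it is continuous. Let $S^+$ be the compact set of all $\eta\in S$ that are at least as high as $\omega(\eta)$.

Choose a compact box $D\subset\{|t|\le1\}$ containing $S$ and the cube. For $\eta\in S$ let $\beta(\eta)=b(\omega(\eta))$, and let $\zeta(\eta)$ be the smaller of the heights of $\eta$ and $\omega(\eta)$. Extend $\beta$ and $\zeta$ continuously to $D$ by Tietze's theorem. Replacing $\zeta$ by its minimum with the height, we may assume that $\zeta(\xi,t)\le t$ on $D$.

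For $\eta=(\xi_0,t_0)\in D$ let $\hat Q_\eta$ be the matrix of the form

$$(\xi,t,\sigma)\mapsto\|\xi-\sigma\xi_0-(t-\sigma t_0)\beta(\eta)\|^2+\operatorname{dist}(\eta,S^+)\,(t-\sigma t_0)^2 .$$

It depends continuously on $\eta$, and its first diagonal entry is $1$. If $\eta\in S^+$, then $\hat Q_\eta=Q_{\omega(\eta)}$. If $\eta\notin S^+$, then $\hat Q_\eta\bar\theta=0$ exactly when $\theta=\eta$. Define

$$T_\eta=\{(\hat Q_\eta,\zeta(\eta),y\zeta(\eta),y):|y|\le1\},\qquad G=\bigcup_{\eta\in D}T_\eta .$$

Then $G$ is compact, and $T_\eta=T_{\omega(\eta)}$ for $\eta\in S^+$. For $\theta\in D$, (4.2) and the disjointness of the lines give

$$T(\theta)=\begin{cases}T_\theta&\text{if }\theta\in S^+\text{ or }\theta\notin S,\\ \operatorname{conv}\big(T_\theta\cup T_{\omega(\theta)}\big)&\text{if }\theta\in S\setminus S^+ .\end{cases}$$

In the first case $f^3=\zeta(\theta)-t\le0$ on $T_\theta$. In the second case $f^3$ vanishes on $T_\theta$ and is positive on $T_{\omega(\theta)}$. So in both cases

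$$T(\theta)\cap\{f^3\le0\}=T_\theta .$$

On $T_\theta$ the other two constraints read $-sy\le0$ and $-s-y\le0$, where $s=t-\zeta(\theta)\ge0$. Together they say that $y\ge0$. Hence, for every $\theta\in D$,

$$F(\theta)=\{(\hat Q_\theta,\zeta(\theta),y\zeta(\theta),y):0\le y\le1\}.$$

The optimal solution is the end $y=0$ of this segment, and $\tilde f(\theta)=\tfrac12t-1$. This proves (i).

For $\omega\in\Omega_1$ we have $T(\theta)=T_\omega$ on the whole segment $L_\omega\cap S^+$. Lemma 4.4 with $\lambda_0=\lambda_1=1$ proves (ii). ∎

Conclusion. Consider the assertion that, in every bi-convex model with $p$ parameters, at almost every input satisfying (H), the formula (1.1) holds along all continuous paths in $Z_2(\theta^*)$. It is true if and only if $p\le2$. With sequences in place of continuous paths, it is true if and only if $p=1$. The bound $p-2$ in Theorem 2.1(iii) is attained for every $p\ge2$. ∎

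Comment. Two features of the examples cannot be improved. First, by Theorem 2.1(i), the function $g$ cannot be made real analytic.

Second, under condition (i) of Theorem 4.3 the formula cannot fail almost everywhere. Indeed, if $F$ is nonempty and lower semicontinuous on the open cube, then each set $\{\theta:k\in P^=(\theta)\}$ is closed in the cube. By (2.3), every exceptional input lies on the boundary of one of these finitely many sets. Thus $E$ is nowhere dense there.

In input optimization, a negative right side of (1.1) is the signal to move the input along the path. With one or two parameters this test is valid along continuous paths in $Z_2(\theta^*)$ at almost every starting input satisfying (H). In the three-parameter model of Theorem 4.2, at almost every starting input in the cube, the region $Z(\theta^*)$ permits no move, while the test on $Z_2(\theta^*)$ recommends a stable move that raises the optimal value.
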